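\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\NDE}{\mathrm{NDE}}
\newcommand{\NIE}{\mathrm{NIE}}
\newcommand{\TE}{\mathrm{TE}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\expit}{expit}

\title{Semiparametric causal mediation analysis beyond square-root sparsity:
A shifted-index approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

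\begin{document}
\maketitle

\begin{abstract}
Sparse single-index models describe nonlinear joint mediation through $p$
candidate mediators, of which $s$ are active. Zhao, Ping, Tu and Li (2026)
obtained root-$n$ inference on natural effects in this model for fixed $s$,
assuming exact support recovery and a root-$n$ index estimate. General
debiasing methods reach $s\log p=o(\sqrt n)$. We show that, under the Gaussian
mediator model and a nonlinearity condition on the link, uniformly valid
root-$n$ inference is possible whenever $s\log(ep/s)\le c_0n$. The mediator
covariance is unknown, and neither its inverse nor the vector of exposure
effects is assumed sparse. No support recovery is needed, and the index
estimate may be inconsistent: its error is absorbed exactly by the link and one
scalar shift. For $p\ge s^3$ the sparsity range is optimal up to a constant,
since beyond it the effects cannot be estimated consistently. When
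$\sqrt n\ll s\log p\ll n$ and $p\ge s^3$, the estimator of the direct effect
attains the local minimax bound under Gaussian outcome errors. In that range,
root-$n$ estimation becomes impossible if either nonlinearity or mediator
normality is dropped.
\end{abstract}

\section{Introduction}

When an exposure acts on an outcome through many correlated measurements, the
usual targets are the natural indirect effect (NIE) through the whole collection
and the accompanying natural direct effect (NDE) \citep{pearl}. Their
nonparametric influence functions involve a density ratio of the full mediator
vector \citep{tts}. This ratio is hard to estimate when the number $p$ of
mediators is large relative to the sample size $n$.

\citet{zhao} reduced the dimension by letting the outcome depend on the
mediators through an unknown function of one sparse linear index. Their main
result (Theorem~6 and Corollary~1 there) gives joint asymptotic normality and
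Wald intervals for the NDE and NIE. It requires a fixed number $s$ of active
mediators, recovery of the active set, and a root-$n$ estimate of the index. It
also assumes that several score remainders are negligible. Inference after
imperfect selection and efficiency in the Gaussian structural model were left
open.

Related work suggests that these requirements can be relaxed as far as
$s\log p=o(\sqrt n)$, and no further. The NDE is the linear coefficient of a
partially linear single-index model. For that coefficient, \citet{cui} proved
asymptotic normality under a minimum-signal condition and restrictions that
include $s=o(n^{1/3})$. Balancing and calibration avoid signal conditions, but
require one nuisance model to have sparsity $o(\sqrt n/\log p)$
\citep{athey,liu}. The bound of \citet{gu} for general outcome learners
contains the squared stochastic error of the learner, which is of order
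$s\log p/n$ in sparse models. In linear regression with unknown design
covariance this barrier cannot be removed \citep{caiguo}. Results beyond it use
a known or estimable covariance, or a sparse precision matrix \citep{jm,cw}.
Related inference for aggregate mediation has been developed under linear
outcome models \citep{zhou,bo,lahiry}.

The barrier disappears when the link is nonlinear. Take any index that is
correlated with the true one, and regress the outcome on it within each exposure
arm. Under the Gaussian mediator model, the two curves differ exactly by a
horizontal and a vertical shift. The vertical shift is the NDE, however
inaccurate the index. The two shifts cannot be separated for a straight line,
but for a curve they can be estimated at the parametric rate.

Several ingredients of this argument are classical. The stability of index
models under Gaussian projection goes back to \citet{brillinger}. Shifts between
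regression curves were studied by \citet{hm}, and identification through
nonlinearity by \citet{xia} and \citet{ejl}. The estimating equation below is of
the type introduced by \citet{rmn}, with sample splitting as in \citet{dml}. The
lower bounds use sparse mixtures, as in \citet{caiguo}. To our knowledge, the use
of the horizontal shift to remove high-dimensional estimation error is new, as
are the resulting sparsity threshold and efficiency bound.

This paper makes three contributions. First, root-$n$ inference on both effects
is established for any training-sample index whose correlation with the true
index stays away from zero. All training conditions are verified for an explicit
estimator when $s\log(ep/s)\le c_0n$. Second, the efficiency bound for the NDE
beyond square-root sparsity is derived and attained. Third, the sparsity range
is shown to be optimal in order. The results use two structural conditions that
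Theorem~6 of \citet{zhao} does not: normal mediator errors, which is the working
model of their implementation, and a nonlinear link. We prove that neither can be
dropped when $s\log p\gg\sqrt n$.

Section~\ref{sec:setup} gives the model and the shift identity.
Section~\ref{sec:eff} presents the influence functions and the efficiency bound.
The estimator is defined in Section~\ref{sec:est} and analyzed in
Section~\ref{sec:asym}. Section~\ref{sec:disc} discusses limitations. All proofs
are in the Appendix.

\section{Causal definitions, assumptions, and identification}\label{sec:setup}

We observe $n$ independent copies of $(Z,X,M,Y)$, with baseline covariates
$Z\in\R^q$, a binary exposure $X$, mediators $M\in\R^p$ and outcome $Y$. Let
$\pi(z)=\Prob(X=1\mid Z=z)$. In potential-outcome notation,
\[
 \NDE=\E\{Y(1,M(0))-Y(0,M(0))\},\qquad \NIE=\E\{Y(1,M(1))-Y(1,M(0))\},
\]
and $\TE=\NDE+\NIE$. We adopt the consistency, ignorability, cross-world and
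positivity conditions of \citet[Assumptions~1--7]{zhao}. They enter only through
the mediation formula
\[
 \E\{Y(x,M(x^*))\}=\E\bigl[\E\{\E(Y\mid X=x,M,Z)\mid X=x^*,Z\}\bigr].
\]

\subsection{The Semiparametric Model}

The observed data satisfy
\begin{align}
 M&=\alpha X+g(Z)+\epsilon, &&\epsilon\sim\mathcal N(0,\Sigma)
   \text{ independently of }(X,Z),\label{eq:M}\\
 Y&=\gamma X+f(\theta^\top M,Z)+\eta, &&\E(\eta\mid X,M,Z)=0.\label{eq:Y}
\end{align}
All parameters are unknown and may change with $n$. The additive model of
\citet{zhao} is the case $f(v,z)=f_0(v)+g_2(z)$. The scale of $\theta$ can be
absorbed in $f$, so we take $\theta^\top\Sigma\theta=1$. Define
\[
 N=\theta^\top\epsilon,\qquad a=\theta^\top\alpha,\qquad T=N+aX,\qquad
 F(w,z)=f\{\theta^\top g(z)+w,z\}.
\]
Then $Y=\gamma X+F(T,Z)+\eta$, and the mediation formula gives
\[
 \NDE=\gamma,\qquad \NIE=\E\{F(N+a,Z)-F(N,Z)\}.
\]
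A prime on a function denotes differentiation in its first argument. The symbol
$\|\cdot\|$ denotes the $L^2$ norm under the observed law, and $|\cdot|$ the
Euclidean norm. Fix constants $L\ge2$, $A>0$ and $t_0>0$.

\begin{assumption}[Regularity]\label{as:reg}
$1/L\le\pi\le1-1/L$ and $|a|\le A$. The link is twice continuously
differentiable in $w$, with $|F'|,|F''|\le L$ and $\|F(0,Z)\|<\infty$. Also
$\E(\eta^2\mid X,M,Z)\ge1/L$ and $\E(\eta^4\mid X,M,Z)\le L$.
\end{assumption}

\begin{assumption}[Nonlinearity]\label{as:nl}
$\Var\{F(N+t,Z)-F(N,Z)\}\ge t^2/L$ for $|t|\le t_0$.
\end{assumption}

Assumption~\ref{as:nl} says that shifting the index does not change every unit's
mean outcome by the same amount. Consider a fixed additive link. The variance
divided by $t^2$ extends continuously to $t=0$, with value $\Var\{F'(N,Z)\}$.
The assumption therefore holds for some $L$ exactly when $F'$ has no period in
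$(0,t_0]$. Every non-affine link satisfies it for small $t_0$, and a link with
nonperiodic derivative satisfies it for every $t_0$. The sine link and index
shift simulated by \citet{zhao} satisfy it with $t_0=4|a|$.

The next assumption is used to construct the training estimates and to state
minimax results. The general inference theorem does not need it.

\begin{assumption}[Sparse model]\label{as:sparse}
\textup{(i)} $\theta$ has at most $s$ nonzero entries, and the eigenvalues of
$\Sigma$ lie in $[1/L,L]$.
\textup{(ii)} $Z\in[-1,1]^q$ with $q$ fixed, and the second-moment matrix of
$(1,Z)$ has eigenvalues at least $1/L$. The functions $g$ and $\logit\pi$ are
affine, the latter with coefficient vector of norm at most $L$.
\textup{(iii)} $|\gamma|\le L$, $|F(0,z)|\le L$, $F$ is $L$-Lipschitz in $z$, and
$\E\exp(\eta^2/L)\le2$.
\end{assumption}

Let $\cP(s,p)$ be the set of laws satisfying \eqref{eq:M}--\eqref{eq:Y} and
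Assumptions~\ref{as:reg}--\ref{as:sparse} with $t_0=4A$. The nonzero index
weights may be arbitrarily small. The only restriction on $\alpha$ is
$|\theta^\top\alpha|\le A$. In particular, the second moment
$\exp(\alpha^\top\Sigma^{-1}\alpha)$ of the full mediator density ratio may
diverge.

\subsection{Identification from an Imperfect Index}

For a working direction $\vartheta\in\R^p$, put
\[
 S=\vartheta^\top M,\quad m(z)=\vartheta^\top g(z),\quad
 \nu=\vartheta^\top\alpha,\quad \sigma^2=\vartheta^\top\Sigma\vartheta,\quad
 W=\vartheta^\top\epsilon/\sigma,\quad \rho=\E(WN).
\]
Thus $S=m(Z)+\nu X+\sigma W$, and $\rho$ is the correlation of the working and
true indices given $(X,Z)$. For $b\in\R$, the \emph{shifted index} is
$U_b=S+bX$.

\begin{proposition}[Shift identity]\label{prop:id}
Suppose that Assumption~\ref{as:reg} holds and $\rho\ne0$. Let $d=a/\rho$,
$b_0=\sigma d-\nu$, and
\[
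 \bar F(w,z)=\E F\bigl(\rho w+\sqrt{1-\rho^2}\,N,z\bigr),\qquad
 h(u,z)=\bar F\bigl(\{u-m(z)\}/\sigma,z\bigr).
\]
Then
\begin{equation}\label{eq:shift}
 \mu:=\E(Y\mid X,S,Z)=\gamma X+h(U_{b_0},Z)=\gamma X+\bar F(W+dX,Z).
\end{equation}
For every $b$, the probability $\Prob(X=1\mid U_b=u,Z=z)$ equals
\begin{equation}\label{eq:e}
 e_b(u,z)=\expit\Bigl[\logit\pi(z)+\frac{\nu+b}{\sigma^2}
 \Bigl\{u-m(z)-\frac{\nu+b}{2}\Bigr\}\Bigr].
\end{equation}
\end{proposition}

Identity \eqref{eq:shift} has no remainder. An error in $\vartheta$ changes $h$
and $b_0$ and leaves the coefficient of $X$ equal to the NDE. Under
Assumption~\ref{as:nl}, the pair $(\gamma,b_0)$ in this representation is unique
among shifts $b$ with $|\rho(b-b_0)|\le\sigma t_0$; see Lemma~\ref{lem:sep}.

\section{Semiparametric Efficiency Theory}\label{sec:eff}

\subsection{Shifted-Index Influence Functions}

Write $U=U_{b_0}$, $e=e_{b_0}(U,Z)$ and $R=Y-\mu$, and let
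\[
 k=(1,h'(U,Z))^\top,\qquad J=\E\{e(1-e)kk^\top\}.
\]
The two entries of $k$ correspond to the vertical and horizontal shifts. With
$\xi_x(z)=\E(Y\mid X=x,Z=z)$, define
\begin{align}
 \varphi_{\NDE}&=(1,0)J^{-1}k\,(X-e)R,\label{eq:ifd}\\
 \varphi_{\TE}&=\frac{X-\pi(Z)}{\pi(Z)\{1-\pi(Z)\}}\{Y-\xi_X(Z)\}
   +\xi_1(Z)-\xi_0(Z)-\TE.\label{eq:ift}
\end{align}
Let $\varphi=(\varphi_{\NDE},\varphi_{\TE}-\varphi_{\NDE})^\top$ and
$\Omega=\Cov(\varphi)$. A star denotes the value at $\vartheta=\theta$, so that
$e^*=\expit\{\logit\pi(Z)+aT-a^2/2\}$. If
$\E(\eta^2\mid X,M,Z)=\sigma_\eta^2$, inversion of the $2\times2$ matrix $J^*$
shows that $\varphi^*_{\NDE}$ has variance
\begin{equation}\label{eq:V}
 \cV(P)=\frac{\sigma_\eta^2}{I^*},\qquad
 I^*=\min_{\lambda\in\R}\E\bigl[e^*(1-e^*)\{1-\lambda F'(T,Z)\}^2\bigr].
\end{equation}

\subsection{The Efficiency Bound beyond Square-Root Sparsity}

Fix a law $P^0\in\cP(p_0,p_0)$ under which $\eta\sim\mathcal N(0,\sigma_\eta^2)$
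is independent of $(X,M,Z)$. Suppose that it is interior: $|a|<A$, and
Assumptions~\ref{as:reg}--\ref{as:sparse} hold with a constant smaller than $L$.
Let $P^0_p$ be obtained by appending $p-p_0$ independent standard normal
mediators.

\begin{theorem}[Efficiency bound]\label{thm:eff}
Suppose that $p_0<s\le p^{1/3}$ and $s\log p/\sqrt n\to\infty$. For every $x>0$
and every estimator sequence $\hat\gamma_n$, there are laws $P_n\in\cP(s,p)$,
with the same independent Gaussian outcome error, such that
$\mathrm{TV}(P_n,P^0_p)\to0$, $\cV(P_n)\to\cV(P^0)$, and
\[
 \liminf_{n\to\infty}P_n^{\otimes n}\bigl\{\sqrt n\,|\hat\gamma_n-\NDE(P_n)|>x\bigr\}
 \ge2\Phi\bigl(-x/\sqrt{\cV(P^0)}\bigr).
\]
\end{theorem}

Here $\mathrm{TV}$ is total variation distance and $\Phi$ is the standard normal
distribution function. The minimization over $\lambda$ in \eqref{eq:V} is the
cost of estimating the horizontal shift. Theorem~\ref{thm:eff} shows that every
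estimator pays it, even one that uses all $p$ mediators.

\section{Estimation}\label{sec:est}

Split the sample into folds $I_1,I_2,I_3$ of size $n_0=n/3$, discarding at most
two observations. Let $\Pn$ denote the average over the fold in use. Stages~1
and~2 describe explicit training estimates for $\cP(s,p)$. Any estimates computed
from $I_1\cup I_2$ that satisfy Assumption~\ref{as:train} below may replace them.

\subsection{Stage 1: Index Estimation}

Put $L_1=4(A+1)L^2$. Let $\cG$ consist of the functions
\[
 G(x,w,z)=yx+H(w+Dx,z),\qquad |y|,|D|\le L_1,
\]
where $H$ is twice continuously differentiable in $w$, is $L_1$-Lipschitz in $z$,
and satisfies $|H(0,z)|,|H'|,|H''|\le L_1$. Within a fold, let $\hat\epsilon$ be
the least-squares residual of $M$ on $(1,X,Z)$, and set
\[
 \mathcal Q(\vartheta,G)=\Pn\{Y-G(X,\vartheta^\top\hat\epsilon,Z)\}^2.
\]
Let $\iota=s\log(ep/s)/n\le1$; in $\log(ep/s)$ and similar expressions, $e$ is
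Euler's number. Let $\Theta_\iota$ be an $\iota$-net of the $s$-sparse unit
vectors, consisting of at most $\{3ep/(s\iota)\}^s$ unit vectors. The \emph{net
estimator} of the direction minimizes $\mathcal Q$ over
$\Theta_\iota\times\cG$ on $I_1$, up to an error $1/n$.

If the average derivative of the link is not small, this search can be avoided.
The \emph{convex estimator}, a generalized Lasso as in \citet{pv}, is
\[
 \vartheta=\hat\beta/|\hat\beta|,\qquad
 \hat\beta\in\arg\min\bigl\{\Pn(Y-\beta^\top\hat\epsilon)^2:
 |\beta|_1\le L^{3/2}\sqrt s\bigr\}.
\]
From now on, $S$, $\rho$, $b_0$, $h$ and $\varphi$ refer to the estimated
direction.

\subsection{Stage 2: Nuisance Estimation}

The remaining stages use only $(Z,X,S,Y)$. On $I_2$, regress $S$ on $(1,X,Z)$ to
obtain $\hat m$, $\hat\nu$ and the residual standard deviation $\hat\sigma$.
Obtain $\hat\pi$ by logistic maximum likelihood over the coefficient ball of
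radius $L$. Minimize $\mathcal Q(\vartheta,G)$ over $G\in\cG$ with
$|D|\le2A\hat\sigma$, up to an error $1/n$. For the solution
$(\tilde\gamma,\tilde D,\tilde H)$, set
\[
 \tilde b=\tilde D-\hat\nu,\qquad \hat h(u,z)=\tilde H\{u-\hat m(z),z\}.
\]

\subsection{Stage 3: Shifted-Index Effect Estimators}

Let $\hat e_b$ be \eqref{eq:e} with $(\hat\pi,\hat m,\hat\nu,\hat\sigma)$
substituted. On $I_3$, define
\[
 \hat k_b=(1,\hat h'(U_b,Z))^\top,\qquad w_b=\hat k_b\{X-\hat e_b(U_b,Z)\},
\]
and the two estimating equations
\begin{equation}\label{eq:ee}
 \Psi(y,b)=\Pn\bigl[w_b\{Y-yX-\hat h(U_b,Z)\}\bigr]=0.
\end{equation}
Let $(\hat\gamma,\hat b)$ be a root nearest to $(\tilde\gamma,\tilde b)$, or this
initial value if there is no root. For the total effect, use
\begin{align*}
 \hat\xi_x(z)&=\tilde\gamma x+\int\hat h\{\hat m(z)+(\hat\nu+\tilde b)x
   +\hat\sigma w,z\}\,\mathrm d\Phi(w),\\
 \hat\phi&=\frac{X-\hat\pi(Z)}{\hat\pi(Z)\{1-\hat\pi(Z)\}}\{Y-\hat\xi_X(Z)\}
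   +\hat\xi_1(Z)-\hat\xi_0(Z).
\end{align*}
The estimator of $\tau=(\NDE,\NIE)^\top$ is
$\hat\tau=(\hat\gamma,\Pn\hat\phi-\hat\gamma)^\top$.

\subsection{Stage 4: Inference}

Let $\hat J=\Pn(w_{\hat b}X\hat k_{\hat b}^\top)$ and
\[
 \hat\varphi_{\NDE}=(1,0)\hat J^{-1}w_{\hat b}
 \{Y-\hat\gamma X-\hat h(U_{\hat b},Z)\}.
\]
Let $\hat\Omega$ be the sample covariance of
$(\hat\varphi_{\NDE},\hat\phi-\hat\varphi_{\NDE})^\top$ on $I_3$. Wald intervals
use the standard errors $(\hat\Omega_{jj}/n_0)^{1/2}$. The cross-fitted
quantities $\hat\tau^{\mathrm{cf}}$ and $\hat\Omega^{\mathrm{cf}}$ are the
averages over the three cyclic rotations of the folds.

\section{Asymptotic Theory}\label{sec:asym}

Limits are taken along arbitrary sequences of laws, and norms are computed with
the training data held fixed. Define
\[
 \delta_1=\|\hat\pi-\pi\|+\|\hat m-m\|+|\hat\nu-\nu|+|\hat\sigma-\sigma|,\qquad
 \delta_2=\|\tilde\gamma X+\hat h(U_{\tilde b},Z)-\mu\|.
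\]
Both errors concern regressions involving only $(Z,X,S,Y)$. Neither measures the
distance from $\vartheta$ to $\theta$.

\begin{assumption}[Training conditions]\label{as:train}
For a constant $L_2$, with probability tending to one,
\begin{enumerate}
\item[\textup{(i)}] $|\rho|\ge1/L_2$, $1/L_2\le\sigma\le L_2$ and
 $|\rho(\tilde b-b_0)|\le\sigma t_0$;
\item[\textup{(ii)}] $1/L_2\le\hat\pi\le1-1/L_2$, and $\hat h$ is twice
 continuously differentiable in $u$ with $|\hat h'|,|\hat h''|\le L_2$.
\end{enumerate}
In addition, $\delta_2=o_p(1)$ and $\delta_1(\delta_1+\delta_2)=o_p(n^{-1/2})$.
\end{assumption}

With parametric models for $\pi$ and $m$, the outcome fit need only be
consistent. Nonparametric models are allowed under the stated product rate. The
first result verifies the assumption for Stages~1 and~2.

\begin{theorem}[Index and nuisance estimation]\label{thm:train}
There is $c_0>0$, depending only on $(L,A,q)$, such that the following hold along
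every sequence of laws in $\cP(s,p)$.
\begin{enumerate}
\item[\textup{(a)}] If $s\log(ep/s)\le c_0n$, the net estimator and the Stage~2
 fits satisfy Assumption~\ref{as:train}. If $s\log(ep/s)=o(n)$, then also
 $|\rho|\to1$ in probability.
\item[\textup{(b)}] If $s\log(ep)=o(n)$ and $|\E F'(T,Z)|\ge1/L$, both
 conclusions hold for the convex estimator.
\end{enumerate}
\end{theorem}

The next theorem is the main result. It places no condition on $s$ or $p$.

\begin{theorem}[Inference with an imperfect index]\label{thm:main}
Suppose that \eqref{eq:M}--\eqref{eq:Y} and Assumptions~\ref{as:reg},
\ref{as:nl} and~\ref{as:train} hold.
\begin{enumerate}
\item[\textup{(a)}] With probability tending to one, the eigenvalues of $\Omega$
 lie between two positive constants. Moreover $\hat\Omega-\Omega=o_p(1)$,
 \[
  \sqrt{n_0}(\hat\tau-\tau)=\frac1{\sqrt{n_0}}\sum_{i\in I_3}\varphi_i+o_p(1),
  \qquad
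  \sqrt{n_0}\,\hat\Omega^{-1/2}(\hat\tau-\tau)\xrightarrow{d}\mathcal N(0,\mathrm{Id}).
 \]
\item[\textup{(b)}] If Assumption~\ref{as:train} holds and $|\rho|\to1$ in
 probability in each rotation, at any rate, then
 $\hat\Omega^{\mathrm{cf}}-\Omega^*=o_p(1)$,
 \[
  \sqrt n(\hat\tau^{\mathrm{cf}}-\tau)=\frac1{\sqrt n}\sum_{i=1}^n\varphi_i^*+o_p(1),
  \qquad
  \sqrt n\,(\hat\Omega^{\mathrm{cf}})^{-1/2}(\hat\tau^{\mathrm{cf}}-\tau)
  \xrightarrow{d}\mathcal N(0,\mathrm{Id}).
 \]
\end{enumerate}
\end{theorem}

Since Theorems~\ref{thm:train} and~\ref{thm:main} hold along every sequence of
laws, they combine to give a uniform statement.

\begin{corollary}\label{cor}
If $s\log(ep/s)\le c_0n$, the Wald intervals for the NDE and NIE based on the net
estimator have asymptotically nominal coverage and length $O_p(n^{-1/2})$,
uniformly over $\cP(s,p)$. If $s\log(ep/s)=o(n)$, the same holds after
cross-fitting, and the cross-fitted NDE estimator attains the bound of
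Theorem~\ref{thm:eff} along every sequence $P_n$ of the kind described there.
\end{corollary}

The last result shows that the sparsity range and both structural conditions are
needed.

\begin{theorem}[Limits of root-$n$ inference]\label{thm:lower}
Let $A>1$, let $L$ be sufficiently large, and suppose that $2\le s\le p^{1/3}$.
Let $\tau_j$ be either the NDE or the NIE, and write
\[
 \mathcal R_n(\cP,x)=\inf_{\hat\tau_j}\sup_{P\in\cP}
 P^{\otimes n}\{|\hat\tau_j-\tau_j(P)|>x\}.
\]
\begin{enumerate}
\item[\textup{(a)}] If $s\log p\ge12n$, then
 $\liminf_n\mathcal R_n\{\cP(s,p),x\}\ge1/2$ for some constant $x>0$.
\item[\textup{(b)}] Suppose that $s\log p/\sqrt n\to\infty$. Let $\cP$ be
 $\cP(s,p)$ without Assumption~\ref{as:nl}. Then
 $\liminf_n\mathcal R_n(\cP,x/\sqrt n)\ge1/2$ for every $x>0$.
\item[\textup{(c)}] The conclusion of \textup{(b)} also holds if
 Assumption~\ref{as:nl} is kept and normality is relaxed as follows: $\epsilon$
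 is centered, sub-Gaussian, independent of $(X,Z)$, and within an arbitrarily
 small fixed total variation distance of a normal law.
\end{enumerate}
\end{theorem}

For $p\ge s^3$, $\log(ep/s)$ and $\log p$ have the same order.
Corollary~\ref{cor} and part~(a) thus locate a transition at $s\log p\asymp n$,
from root-$n$ inference to the absence of any uniformly consistent estimator.
Part~(b) is the mediation version of the bound of \citet{caiguo} and is included
for comparison.

\section{Discussion}\label{sec:disc}

With Gaussian mediator errors and a nonlinear link, inference on joint natural
effects does not require an accurate index. A correlated index suffices, because
the exposure effect that it misses appears as an estimable horizontal shift. This
extends root-$n$ inference from fixed $s$ to the optimal order $n/\log(ep/s)$.

The results have limits. For an affine link or non-Gaussian errors with a
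recoverable active set of fixed size, Theorem~6 of \citet{zhao} is not
superseded. The variance \eqref{eq:V} diverges as the link approaches a
nonconstant affine function, and Theorem~\ref{thm:lower}(c) shows that normality
is a substantive assumption. Efficiency is proved for the NDE only, under
Gaussian outcome errors and in the model that allows index--covariate
interaction. Without covariates, that model has the additive form of
\citet{zhao}. The explicit training estimates use $(L,A,s)$, and the net search
is not computationally feasible for large $s$. Finite-sample performance has not
been studied here.

\appendix
\section*{Appendix}

Throughout, $c$ and $C$ are positive constants that depend only on the constants
in the assumptions and may change from line to line. In Appendix~\ref{app:lower}
they may also depend on the fixed perturbations.

We use standard facts about the orthonormal Hermite polynomials $\mathsf H_j$.
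If $\Gamma(w,z)=\sum_j\Gamma_j(z)\mathsf H_j(w)$, then
\begin{equation}\label{eq:herm}
 \E\Gamma\bigl(\rho w+\sqrt{1-\rho^2}N,z\bigr)=\sum_j\rho^j\Gamma_j(z)\mathsf H_j(w),
 \qquad \|\Gamma'(N,Z)\|^2=\sum_jj\|\Gamma_j\|^2.
\end{equation}
The first identity holds for square-integrable $\Gamma$, and the second when
$\Gamma$ is also Lipschitz in $w$.

\section{Causal Identification}

\subsection{Proof of Proposition~\ref{prop:id}}

By joint normality, $N=\rho W+\sqrt{1-\rho^2}N_1$, where $N_1$ is standard normal
and independent of $(W,X,Z)$. Hence $T=\rho(W+dX)+\sqrt{1-\rho^2}N_1$.
Conditioning on $(X,S,Z)$ is the same as conditioning on $(X,W,Z)$, so
$\mu=\gamma X+\bar F(W+dX,Z)$. Since $U_{b_0}=m(Z)+\sigma(W+dX)$, this proves
\eqref{eq:shift}. Given $(X,Z)$, $U_b$ is normal with mean $m(Z)+(\nu+b)X$ and
variance $\sigma^2$. Bayes' rule gives \eqref{eq:e}.\qed

\subsection{Separation of the Two Shifts}

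\begin{lemma}\label{lem:sep}
Suppose that Assumptions~\ref{as:reg}--\ref{as:nl} hold, $|\rho|\ge1/L_2$ and
$1/L_2\le\sigma\le L_2$. There are constants $c,K>0$ such that, for all $y\in\R$
and $|\rho t|\le t_0$,
\begin{equation}\label{eq:sep}
 \E\bigl[\{\bar F(W+t,Z)-\bar F(W,Z)-y\}^2\ind(|W|\le K)\bigr]\ge c(t^2+y^2).
\end{equation}
Moreover, $\lambda_{\min}(J)\ge c$ and $\E\Var\{\bar F(W,Z)\mid Z\}\ge c$.
\end{lemma}

\begin{proof}
Let $\Gamma(w,z)=F(w+\rho t,z)-F(w,z)-y$. The expression in braces in
\eqref{eq:sep} is its smoothed version
$\bar\Gamma=\sum_j\rho^j\Gamma_j(Z)\mathsf H_j(W)$. The assumptions give
\[
 \sum_j\|\Gamma_j\|^2\ge\rho^2t^2/L,\qquad \sum_jj\|\Gamma_j\|^2\le L^2\rho^2t^2.
\]
The terms with $j>j_0=\lceil2L^3\rceil$ therefore contribute at most
$\rho^2t^2/(2L)$ to the first sum. It follows that
$\|\bar\Gamma\|^2\ge\rho^{2j_0+2}t^2/(2L)$. Also $|\bar\Gamma+y|\le L|t|$, so
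$\|\bar\Gamma\|^2\ge y^2/2-L^2t^2$. A weighted average of these two bounds gives
$\|\bar\Gamma\|^2\ge2c(t^2+y^2)$. Finally
$\bar\Gamma^2\le(L^2+1)(t^2+y^2)$, so \eqref{eq:sep} holds once
$(L^2+1)\Prob(|W|>K)\le c$.

Take $(y,t)=r(-v_1,v_2)$, divide by $r^2$ and let $r\to0$. This gives
\begin{equation}\label{eq:sep2}
 \E[\{v_1+v_2\bar F'(W,Z)\}^2\ind(|W|\le K)]\ge c(v_1^2+v_2^2).
\end{equation}
On $\{X=0,|W|\le K\}$ we have $e(1-e)\ge c$, since $d$ is bounded, and
$h'(U,Z)=\bar F'(W,Z)/\sigma$. Together with $\Prob(X=0\mid W,Z)\ge1/L$, this
proves the bound on $J$.

Let $\bar F_j$ be the Hermite coefficients of $\bar F$. By \eqref{eq:sep2},
$\sum_jj\|\bar F_j\|^2\ge c$, while
$\sum_jj^2\|\bar F_j\|^2=\|\bar F'(W,Z)\|^2+\|\bar F''(W,Z)\|^2\le2L^2$. The
Cauchy--Schwarz inequality gives $\sum_{j\ge1}\|\bar F_j\|^2\ge c^2/(2L^2)$,
which is the last claim.
\end{proof}

\section{Proofs for the Estimators}

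\subsection{Proof of Theorem~\ref{thm:train}}

\begin{lemma}\label{lem:ulln}
Let $\Theta$ be a nonrandom finite set of unit vectors with
$\ell=n^{-1}\log|\Theta|\le1$. Along any sequence of laws in $\cP(s,p)$,
\[
 \sup_{\Theta\times\cG}\bigl|\mathcal Q(\vartheta,G)
 -\E\{Y-G(X,\vartheta^\top\epsilon,Z)\}^2\bigr|\le C\sqrt\ell+o_p(1).
\]
\end{lemma}

\begin{proof}
The members of $\cG$ are uniformly Lipschitz and satisfy $|G|\le C(1+|w|)$. Fix
$r\in(0,1)$. By the Arzel\`a--Ascoli theorem, there is a finite
$\cG_r\subset\cG$ that approximates each member to within $r$ on
$\{|w|\le1/r\}$. With $w=\vartheta^\top\epsilon$, the squared losses of a
function and its approximant differ by at most
\[
 B_\vartheta=C\{r+|w|\ind(|w|>1/r)\}(1+|Y|+|w|),\qquad \E B_\vartheta\le Cr.
\]
Both $Y$ and $w$ are uniformly sub-Gaussian. The losses and the variables
$B_\vartheta$ thus have sub-exponential norms bounded independently of $r$. By
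Bernstein's inequality and a union bound over $\Theta\times\cG_r$, all their
empirical means are within $C\sqrt\ell+o_p(1)$ of their expectations. Since $r$
is arbitrary, the claim holds with $\epsilon$ in place of $\hat\epsilon$.

Given $(X_i,Z_i)_i$, the variable
$n_0\Pn\{\vartheta^\top(\hat\epsilon-\epsilon)\}^2/\sigma^2$ is chi-squared with
at most $q+2$ degrees of freedom. A union bound gives
\begin{equation}\label{eq:res}
 \max_{\Theta}\Pn\{\vartheta^\top(\hat\epsilon-\epsilon)\}^2\le C\ell+O_p(1/n).
\end{equation}
By the Lipschitz property and the Cauchy--Schwarz inequality, replacing
$\epsilon$ by $\hat\epsilon$ changes the empirical loss by at most
$C\sqrt\ell+o_p(1)$.
\end{proof}

\paragraph{The net estimator.}
For $\Theta_\iota$ we have $\ell\le\iota\log(3e/\iota)$, which is at most one for
small $c_0$. The population loss equals $\E\eta^2$ plus the excess risk
$\|\gamma X+F(T,Z)-G(X,\vartheta^\top\epsilon,Z)\|^2$. A net point within $\iota$
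of $\theta/|\theta|$, with $G(x,w,z)=\gamma x+F(|\theta|w+ax,z)\in\cG$, has
excess risk at most $C\iota^2$. For any $(\vartheta,G)$, restriction to $X=0$ and
\eqref{eq:herm} bound the excess risk below by
\[
 L^{-1}\|F(N,Z)-\bar F(W,Z)\|^2
 =L^{-1}\sum_{j\ge1}(1-\rho^{2j})\|F_j\|^2\ge c(1-\rho^2).
\]
The last step uses Lemma~\ref{lem:sep} at $\vartheta=\theta$.
Lemma~\ref{lem:ulln} now gives
\[
 1-\rho^2\le C\{\iota\log(3e/\iota)\}^{1/2}+o_p(1).
\]
For small $c_0$, therefore, $\rho^2\ge1/2$ with probability tending to one. If
$\iota\to0$, then $|\rho|\to1$ in probability.

\paragraph{The convex estimator.}
Let $\beta_0=\theta\,\E F'(T,Z)$ and $Y_0=Y-\beta_0^\top\epsilon$. The vector
$\beta_0$ is feasible and $Y_0$ is uniformly sub-Gaussian. Gaussian integration
by parts gives $\E(\epsilon Y_0)=0$. Put $v=\hat\beta-\beta_0$ and
$\omega=\{\log(ep)/n\}^{1/2}$, so that $|v|_1\omega=o(1)$.

Applying \eqref{eq:res} to the coordinate vectors gives
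$\max_j\Pn(\hat\epsilon_j-\epsilon_j)^2=O_p(\omega^2)$. With Bernstein's
inequality and the Cauchy--Schwarz inequality, this yields
$|\Pn\hat\epsilon Y_0|_\infty=O_p(\omega)$. Since
$\Pn\hat\epsilon(\epsilon-\hat\epsilon)^\top=0$, optimality of $\hat\beta$ gives
\[
 \Pn(v^\top\hat\epsilon)^2\le2v^\top\Pn\hat\epsilon Y_0=o_p(1).
\]
Also $\Pn\{v^\top(\hat\epsilon-\epsilon)\}^2\le|v|_1^2O_p(\omega^2)$, so
$\Pn(v^\top\epsilon)^2=o_p(1)$.

Theorem~1 of \citet{rwy} states that, for $n_0$ independent
$\mathcal N(0,\Sigma)$ vectors, with probability at least $1-C\exp(-cn_0)$ and
simultaneously for all $v$,
\[
 \{\Pn(v^\top\epsilon)^2\}^{1/2}\ge\tfrac14|\Sigma^{1/2}v|
 -9\bigl(\max_j\Sigma_{jj}\log p/n_0\bigr)^{1/2}|v|_1.
\]
Hence $|\Sigma^{1/2}v|=o_p(1)$. As $|\Sigma^{1/2}\beta_0|\ge1/L$, it follows that
$|\rho|\to1$ in probability.

\paragraph{The Stage 2 fits.}
Condition on $I_1$, with $\rho^2\ge1/2$. As $\vartheta$ is a unit vector,
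$\sigma^2\in[1/L,L]$. The linear and logistic regressions have fixed dimension
and bounded, uniformly nonsingular designs, so $\delta_1=O_p(n^{-1/2})$. The
least-squares errors do not depend on the sizes of $\nu$ and $m$.

The regression \eqref{eq:shift} belongs to $\cG$, with
$H(w,z)=\bar F(w/\sigma,z)$ and $|D|=\sigma|d|\le\sqrt2A\sigma$. It is therefore
feasible with probability tending to one. Lemma~\ref{lem:ulln} with $|\Theta|=1$
shows that the fitted function satisfies
$\|\tilde G(X,\sigma W,Z)-\mu\|=o_p(1)$. Replacing $\sigma W$ by
$S-\hat\nu X-\hat m(Z)$ costs at most $C\delta_1$, so $\delta_2=o_p(1)$. Finally,
$\tilde b-b_0=\tilde D-\sigma d-(\hat\nu-\nu)$, whence
\[
 |\rho(\tilde b-b_0)|/\sigma\le2A+|a|+o_p(1).
\]
This is below $t_0=4A$ with probability tending to one. Part~(ii) of
Assumption~\ref{as:train} holds by construction.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

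Expectations are conditional on the training data. We work on the event that
parts (i) and (ii) of Assumption~\ref{as:train} hold, $\delta_1\le1/(2L_2)$ and
$\delta_2\le1$. Its probability tends to one. The residual $R$ is $\eta$ plus a
centered $L$-Lipschitz function of $N_1$. Hence
\begin{equation}\label{eq:R}
 \E(R\mid X,S,Z)=0,\qquad \E(R^2\mid X,S,Z)\ge1/L,\qquad \E(R^4\mid X,S,Z)\le C.
\end{equation}

\paragraph{Step 1: the initial values.}
Let $\hat F(w,z)=\hat h\{m(z)+\sigma w,z\}$ and $\tilde d=(\nu+\tilde b)/\sigma$.
Then $|\rho(\tilde d-d)|\le t_0$, so $\tilde d$ is bounded. The fitted regression
is $\tilde\gamma X+\hat F(W+\tilde dX,Z)$. The control arm gives
$\|\hat F(W,Z)-\bar F(W,Z)\|\le C\delta_2$. On $[-K,K]$, the density of
$W+\tilde d$ is at least $c$ times that of $W$. The treated arm therefore gives
\[
 \E\bigl[\{\tilde\gamma-\gamma+\hat F(W,Z)-\bar F(W+d-\tilde d,Z)\}^2
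 \ind(|W|\le K)\bigr]\le C\delta_2^2.
\]
Eliminate $\hat F$ by the triangle inequality and apply \eqref{eq:sep} with
$t=d-\tilde d$ and $y=\tilde\gamma-\gamma$. With $\Delta_h=\hat h-h$, we obtain
\begin{equation}\label{eq:init}
 |\tilde\gamma-\gamma|+|\tilde b-b_0|\le C\delta_2,\qquad
 \|\Delta_h(U,Z)\|\le C\delta_2.
\end{equation}
The second bound follows from the first and the Lipschitz property of $\hat h$.

For $0<r\le1$, Taylor's formula gives
\[
 |\Delta_h'(U,Z)|\le\{|\Delta_h(U+r,Z)|+|\Delta_h(U,Z)|\}/r+Cr.
\]
Given $(X,Z)$, the density ratio of $U+r$ to $U$ has second moment
$\exp(r^2/\sigma^2)\le C$. Thus $\E|\Delta_h(U+r,Z)|\le C\delta_2$. Optimizing
over $r$ gives $\E|\Delta_h'(U,Z)|\le C\sqrt{\delta_2}$. Since $\Delta_h'$ is
bounded, $\|\hat k_{b_0}-k\|=o_p(1)$.

In \eqref{eq:e}, $\nu+b_0=\sigma d$ is bounded and $U-m(Z)=\sigma(W+dX)$.
Comparison of the logits gives $\|\hat e_{b_0}(U,Z)-e\|\le C\delta_1$.
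Consequently
\begin{equation}\label{eq:w}
 \|w_{b_0}-k(X-e)\|=o_p(1).
\end{equation}

\paragraph{Step 2: expansion of the estimating equation.}
The weights $w_b$ are bounded, and
\[
 \frac{\mathrm d}{\mathrm db}\logit\hat e_b(U_b,Z)
 =\frac{S-\hat\nu X-\hat m(Z)+(\hat\nu+b)(2X-1)}{\hat\sigma^2}.
\]
For $|b-b_0|\le1$ it follows that
$|\mathrm dw_b/\mathrm db|\le\Lambda:=C\{1+|W|+|\hat m(Z)-m(Z)|\}$, where
$\|\Lambda\|\le C$.

Choose a deterministic $r_n\to0$ with $\sqrt nr_n\to\infty$ and
$\delta_2=o_p(r_n)$. Write $\Delta=(y-\gamma,b-b_0)^\top$ and consider
$|\Delta|\le3r_n$. Decompose
\[
 \Psi(y,b)=\Pn w_bR-\Pn w_b\Delta_h(U,Z)
 -\Pn w_b\{(y-\gamma)X+\hat h(U_b,Z)-\hat h(U,Z)\}.
\]
For the first term, $w_b$ is a function of $(X,S,Z)$, so \eqref{eq:R} gives
\[
 \E\sup_{|b-b_0|\le3r_n}|\Pn(w_b-w_{b_0})R|
 \le\int_{b_0-3r_n}^{b_0+3r_n}\E\Bigl|\Pn\frac{\mathrm dw_b}{\mathrm db}R\Bigr|
 \,\mathrm db\le\frac{Cr_n}{\sqrt n}.
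\]
By \eqref{eq:R} and \eqref{eq:w}, $\Pn w_{b_0}R=\Pn k(X-e)R+o_p(n^{-1/2})$.

For the second term, conditioning on $(U,Z)$ gives
\[
 \E\{w_{b_0}\Delta_h(U,Z)\}
 =\E[\hat k_{b_0}\{e-\hat e_{b_0}(U,Z)\}\Delta_h(U,Z)]=O(\delta_1\delta_2).
\]
The corresponding sample mean has variance $O(\delta_2^2/n)$, and is therefore
$o_p(n^{-1/2})$. Replacing $b_0$ by $b$ changes it by at most
$|\Delta|\,\Pn\Lambda|\Delta_h(U,Z)|=|\Delta|\,o_p(1)$.

By Taylor's formula, the third term is
$\Pn(w_{b_0}X\hat k_{b_0}^\top)\Delta+|\Delta|^2O_p(1)$. Its matrix equals
$\E\{k(X-e)Xk^\top\}+o_p(1)=J+o_p(1)$. Thus, uniformly on $|\Delta|\le3r_n$,
\begin{equation}\label{eq:exp}
 \Psi(y,b)=\Pn k(X-e)R-J\Delta+o_p(n^{-1/2}+|\Delta|).
\end{equation}

By Lemma~\ref{lem:sep}, $J^{-1}$ is bounded. With probability tending to one, the
continuous map $\Delta\mapsto\Delta+J^{-1}\Psi$ therefore sends the ball of
radius $r_n$ into itself. Brouwer's theorem gives a root in that ball. By
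\eqref{eq:init} the initial value also lies in the ball, so a nearest root
satisfies $|\hat\Delta|\le3r_n$. Equation \eqref{eq:exp} then gives
$|\hat\Delta|=O_p(n^{-1/2})$ and
\[
 \hat\gamma-\gamma=\Pn\varphi_{\NDE}+o_p(n^{-1/2}).
\]

\paragraph{Step 3: the total effect.}
We have $\xi_x(Z)=\E(\mu\mid X=x,Z)$. Jensen's inequality and the Lipschitz
property of $\hat h$ give $\|\hat\xi_x-\xi_x\|\le C(\delta_1+\delta_2)$. Direct
calculation yields
\[
 \E\hat\phi-\TE=\E\Bigl[(\hat\pi-\pi)\Bigl\{\frac{\hat\xi_1-\xi_1}{\hat\pi}
 +\frac{\hat\xi_0-\xi_0}{1-\hat\pi}\Bigr\}\Bigr]=o_p(n^{-1/2}).
\]
Since $\Var(Y\mid X,Z)\le C$, also
$\|\hat\phi-\TE-\varphi_{\TE}\|\le C(\delta_1+\delta_2)$. Chebyshev's inequality
gives $\Pn\hat\phi-\TE=\Pn\varphi_{\TE}+o_p(n^{-1/2})$. This proves the expansion
in (a).

\paragraph{Step 4: the covariance.}
The variable $Y-\xi_X(Z)$ has bounded fourth moment, and
$|\xi_1-\xi_0-\TE|\le2LA$. With \eqref{eq:R}, this gives $\E|\varphi|^4\le C$.
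Next, $\Var(\varphi_{\NDE})\ge(J^{-1})_{11}/L\ge4/L$, so
\[
 \|v_1\varphi_{\NDE}+v_2\varphi_{\TE}\|\ge c|v_1|-C|v_2|.
\]
Conditioning on $(X,S,Z)$ removes $\varphi_{\NDE}$. By the last claim of
Lemma~\ref{lem:sep}, applied in the control arm,
\[
 \|v_1\varphi_{\NDE}+v_2\varphi_{\TE}\|^2\ge v_2^2\,\E\Var(\mu\mid X,Z)\ge cv_2^2.
\]
These two inequalities bound the eigenvalues of $\Omega$ away from zero.

Steps 1 and 2 give $\hat J=J+o_p(1)$. The empirical mean square of
$w_{\hat b}\{Y-\hat\gamma X-\hat h(U_{\hat b},Z)\}-k(X-e)R$ is at most
\[
 C\,\Pn\bigl\{(1+\Lambda^2R^2)|\hat\Delta|^2+|w_{b_0}-k(X-e)|^2R^2
 +\Delta_h(U,Z)^2\bigr\}=o_p(1).
\]
Together with Step 3 and the fourth-moment bound, this proves
$\hat\Omega-\Omega=o_p(1)$. Lyapunov's central limit theorem, applied
conditionally on the training data, completes (a).

\paragraph{Step 5: cross-fitting.}
Multiplying $\vartheta$ by a nonzero scalar leaves $e$ and $R$ unchanged and
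rescales the second entry of $k$. It therefore leaves $\varphi$ unchanged, and we
may take $\sigma=1$ and $\rho>0$. Then $\|W-N\|^2=2(1-\rho)$, and
\begin{gather*}
 h(U,Z)=\E\{F(T,Z)\mid X,W,Z\},\qquad h'(U,Z)=\rho\,\E\{F'(T,Z)\mid X,W,Z\},\\
 \logit e=\logit\pi(Z)+d(W+dX)-d^2/2.
\end{gather*}
As $F$ and $F'$ are Lipschitz,
\[
 \|R-\eta\|+\|k-k^*\|+\|e-e^*\|\le C\sqrt{1-\rho^2}.
\]
The quantities $k$, $e$, $J^{-1}$ and their starred versions are bounded, as is
the conditional variance of $\eta$. Hence
$\|\varphi-\varphi^*\|\le C\sqrt{1-\rho^2}=o_p(1)$. Both functions are centered,
so in each rotation $\Pn(\varphi-\varphi^*)=o_p(n^{-1/2})$ and
$\Omega-\Omega^*=o_p(1)$. Averaging the three expansions and applying Lyapunov's
theorem proves (b).\qed

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Sparse Mixtures}

Suppose that a vector $M^+$ contains $r$ disjoint blocks of $B$ coordinates.
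Draw one coordinate uniformly and independently from each block. Let $v$ have
entries $r^{-1/2}$ at these coordinates and zero elsewhere, and put
$V=v^\top M^+$.

\begin{lemma}\label{lem:chi}
Under a law $Q$ for $(O,M^+)$, let $M^+$ be standard normal and independent of
$O$. Suppose that $\mathrm dP_v/\mathrm dQ=\cL(O,V)$, and let
$\bar\cL=\E_Q(\cL\mid O)$. Then
\[
 1+\chi^2\bigl(\E_vP_v^{\otimes n},Q^{\otimes n}\bigr)
 \le\exp\Bigl[n\Var_Q(\bar\cL)+\frac rB\exp\{n\Var_Q(\cL)/r\}\Bigr].
\]
\end{lemma}

\begin{proof}
For independent draws $v,\tilde v$, the left side equals
$\E_{v,\tilde v}[\E_Q\{\cL(O,V)\cL(O,\tilde V)\}]^n$. The standard normal
variables $V,\tilde V$ have correlation $v^\top\tilde v\in[0,1]$. By
\eqref{eq:herm}, applied given $O$, the inner expectation is at most
$1+\Var_Q(\bar\cL)+v^\top\tilde v\Var_Q(\cL)$. Now use $1+x\le\exp(x)$ and the
fact that $rv^\top\tilde v$ is binomial with parameters $(r,1/B)$.
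\end{proof}

The next lemma shows that a root-$n$ shift inside the link can be hidden among
the appended mediators. Let $P^0$ satisfy Assumption~\ref{as:reg}, with $p_0$
mediators and an independent Gaussian outcome error. Let $O$ be its observation,
$T$ its centered index, and $M^+$ the appended mediators. Suppose that
$p_0<s\le p^{1/3}$ and $s\log p/\sqrt n\to\infty$, so that $p\to\infty$. Take
$r=s-p_0$ and $B=\lfloor(p-p_0)/r\rfloor$. Choose $\zeta=\zeta_n>0$ with
\[
 \zeta\to0,\qquad \sqrt n\,\zeta^2\to\infty,\qquad n\zeta^2=o(s\log p).
\]
Fix $u\in\R$, a bounded function $\kappa=\kappa(X,T)$, and a smooth compactly
supported function $\psi(w,z)$. Put $u_n=u/\sqrt n$, $\delta=u_n/\zeta$ and
$F_n=F+u_n\psi$. Then $n\delta^4\to0$ and $\delta=o(\zeta)$. Keep the law of
$(Z,X,\eta)$ and the original mediators. With an independent standard normal
vector $\epsilon^+$, define
\begin{align*}
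 Q_u:&\quad M^+=\epsilon^+,&
   Y&=(\gamma+u_n)X+F_n(T+u_n\kappa,Z)+\eta,\\
 P_{u,v}:&\quad M^+=\zeta\kappa v+\epsilon^+,&
   Y&=(\gamma+u_n)X+F_n(T+\delta v^\top M^+,Z)+\eta.
\end{align*}
Each $P_{u,v}$ has an $s$-sparse index and direct effect $\gamma+u_n$.

\begin{lemma}\label{lem:hide}
$\chi^2(P_{u,v},Q_u)=O(\zeta^2)$ and
$\mathrm{TV}(\E_vP_{u,v}^{\otimes n},Q_u^{\otimes n})\to0$.
\end{lemma}

\begin{proof}
The likelihood ratio $\cL$ is $\exp(\zeta\kappa V-\zeta^2\kappa^2/2)$ times a
ratio of normal densities for $Y$. The means of these densities differ by at most
$C(|\delta V|+|u_n|)$. Integrating over $Y$ and then over $V$,
\[
 \E_{Q_u}\cL^2\le\E_{Q_u}\exp(2\zeta\kappa V-\zeta^2\kappa^2+C\delta^2V^2+Cu_n^2)
 =1+O(\zeta^2).
\]
Under $P_{u,v}$, $\delta V=u_n\kappa+\delta G_1$, where $G_1=v^\top\epsilon^+$ is
standard normal. Given $(X,Z)$ and the original mediators, the law of $Y$ is
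therefore its $Q_u$ law shifted by
\[
 D(G_1)=F_n(T+u_n\kappa+\delta G_1,Z)-F_n(T+u_n\kappa,Z).
\]
Here $|D(G_1)|\le C|\delta G_1|$ and $|\E_{G_1}D(G_1)|\le C\delta^2$. Let $G_2$
be an independent copy of $G_1$. The inequality
$\exp(x)\le1+x+x^2\exp(|x|)$ gives
\[
 \E_{Q_u}\bar\cL^2=\E\exp\{D(G_1)D(G_2)/\sigma_\eta^2\}=1+O(\delta^4).
\]
Thus $n\Var(\bar\cL)\to0$. Since $r\ge s/(p_0+1)$, also
$n\Var(\cL)/r=o(\log p)$. Finally, $r/B\le2p^{-1/3}$ for large $n$.
Lemma~\ref{lem:chi} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:eff}}

Take $\kappa=-\lambda X$, with $\lambda$ the minimizer in \eqref{eq:V}. Then
$P_{u,v}$ satisfies \eqref{eq:M}--\eqref{eq:Y}, and the appended mediators have
exposure effects $-\zeta\lambda v$. After normalization of the index, its shift
and link are
\[
 (a-\lambda u_n)/\sqrt{1+\delta^2}\qquad\text{and}\qquad
 F_n\bigl(\sqrt{1+\delta^2}\,w,z\bigr).
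\]
The difference quotient in Assumption~\ref{as:nl} is
$\int_0^1F'(N+yt,Z)\,\mathrm dy$. It changes by $o(1)$ in $L^2$, uniformly in
$|t|\le t_0$. As $P^0$ is interior, $P_{u,v}\in\cP(s,p)$ for large $n$. Dominated
convergence gives $\cV(P_{u,v})\to\cV(P^0)$, and Lemma~\ref{lem:hide} implies
$\mathrm{TV}(P_{u,v},P_p^0)\to0$. These statements are uniform in $v$.

Under $Q_u$, the law of $O$ belongs to a fixed one-parameter Gaussian regression
family, evaluated at $u/\sqrt n$. This family is differentiable in quadratic mean
at zero, with information $I_\psi/\sigma_\eta^2$, where
\[
 I_\psi=\E\bigl[X\{1-\lambda F'(T,Z)\}+\psi(T,Z)\bigr]^2.
\]
The appended mediators are only independent randomization. The local asymptotic
minimax theorem \citep[Theorem~8.11]{vdv}, with the loss $\ind(|\cdot|>x)$, gives
\[
 \sup_{\mathcal U\text{ finite}}\liminf_n\max_{u\in\mathcal U}
 Q_u^{\otimes n}\{\sqrt n\,|\hat\gamma_n-\gamma-u_n|>x\}
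 \ge2\Phi\bigl(-x\sqrt{I_\psi}/\sigma_\eta\bigr).
\]
By Lemma~\ref{lem:hide}, the same bound holds with $\max_vP_{u,v}^{\otimes n}$ in
place of $Q_u^{\otimes n}$. Smooth compactly supported functions are dense in the
$L^2$ space of $(T,Z)$, so
\[
 \inf_\psi I_\psi=\E\Var[X\{1-\lambda F'(T,Z)\}\mid T,Z]=I^*.
\]
A diagonal choice of $\psi$ and $\mathcal U$, changing sufficiently slowly with
$n$, gives the required sequence $P_n$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

In all three parts, $\pi=1/2$, and $Z$ is uniform on the cube and independent of
the other variables. We exhibit two mixtures whose total variation distance tends
to zero and whose effects differ by more than twice the stated error. Any
estimator then defines a test between the mixtures, so its maximal error
probability is at least $1/2-o(1)$.

\paragraph{Part (a).}
Take $M=M^+$, $r=s$ and $B=\lfloor p/s\rfloor$. Let $F=\frac14\tanh$, whose
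derivative has no period. For $a\in\{0,1\}$, put $\gamma_a=-\E F(N+a)$. Let
$M=aXv+\epsilon^+$, and let $Y\in\{-1,1\}$ have conditional mean
$\gamma_aX+F(V)\in(-1/2,1/2)$. These laws belong to $\cP(s,p)$ for large $L$.
They satisfy $\E(Y\mid X)=0$, so $\NDE=-\NIE=\gamma_a$, with $\gamma_0=0$ and
$\gamma_1\ne0$.

Under $Q$, let $Z$, $X$, $Y$ and $M$ be independent, with $Y$ a fair sign and $M$
standard normal. With $O=(Z,X,Y)$,
\[
 \cL=\exp(aXV-a^2X/2)[1+Y\{\gamma_aX+F(V)\}].
\]
We have $\bar\cL=1$ and $\Var_Q(\cL)\le\frac54\exp(1)-1<3$. If $s\log p\ge12n$,
the exponent in Lemma~\ref{lem:chi} is at most $2p^{-1/3}p^{1/4}\to0$. Both
mixtures thus approach $Q^{\otimes n}$, and we may take $x=|\gamma_1|/3$.

\paragraph{Part (b).}
Let $p_0=1$, with single mediator $T=N+X$, $\gamma=0$ and $\sigma_\eta=1$. Take
$F(w)=w$, $\kappa=-X$ and $\psi=0$. Then $Q_u=P_p^0$ for every $u$. Under
$P_{u,v}$ the NDE is larger by $u_n$ and the NIE is smaller by $u_n$. All these
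laws belong to the enlarged class for large $n$. Apply Lemma~\ref{lem:hide} with
$u=3x$.

\paragraph{Part (c).}
Keep the setting of (b), but change the link. Let $j$ be a nonzero, odd, smooth
function with compact support and $|j|\le1/4$. Define
\[
 F(0)=0,\qquad F'(w)=\frac1{1+j(w)-j(w-1)},\qquad
 \kappa=j(T-X)-X,\qquad \psi=-F'j.
\]
The function $F'-1$ is nonzero and compactly supported, so $F'$ has no period.
Thus $P^0$ is an interior law for large $L$. Checking $X=0$ and $X=1$ separately
shows that
\[
 X+F'(T)\kappa+\psi(T)=0.
\]
The conditional means of $Y$ under $Q_u$ and $P_p^0$ therefore differ uniformly
by $O(u_n^2)$. The Kullback--Leibler divergence between their $n$-fold products
is $O(nu_n^4)\to0$. By Lemma~\ref{lem:hide}, $\E_vP_{u,v}^{\otimes n}$ approaches
$(P_p^0)^{\otimes n}$ in total variation.

Under $P_{u,v}$, the mediators follow a location-shift model with exposure effect
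$(1,-\zeta v)$ and error $(N,\epsilon^++\zeta j(N)v)$. This error is independent
of $(X,Z)$, and it is centered because $j$ is odd. It differs from a standard
normal vector by a vector of norm at most $\zeta/4$. Hence it is sub-Gaussian,
with covariance within $O(\zeta)$ of the identity in operator norm. Conditioning
on $N$ shows that its law is within total variation distance $O(\zeta)$ of the
standard normal law. The normalized index error differs from $N$ by $o(1)$ in
$L^2$. As in the proof of Theorem~\ref{thm:eff},
Assumptions~\ref{as:reg}--\ref{as:sparse} hold for large $n$.

Relative to $P^0_p$, the NDE changes by $u_n$ and the total effect by
$O(u_n^2+\delta^2)=o(n^{-1/2})$. The NIE thus changes by $-u_n+o(n^{-1/2})$.
Taking $u=3x$ completes the proof.\qed

\end{document}
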